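# A short convergence proof for the Chambolle-Pock method with possibly inconsistent linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Malitsky showed that the primal-dual method of Chambolle and Pock, applied to a finite-dimensional convex problem with constraints $Ax=b$, minimizes the objective over the least squares solutions of this system. His theorem assumes a nonempty solution set, the usual step size bound and a zero initial dual variable. The iterates then converge if a Lagrange multiplier exists, and their averages approach the solution set if this set is bounded. We give a short self-contained proof of the theorem with all its rates. It consists of one identity, used twice, and one compactness lemma.

The same two tools handle the accelerated method for a strongly convex objective. We also derive Malitsky's $O(1/k^2)$ rate for regularized least squares, for a starting point with finite objective value, without using the quadratic structure.

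**2010 Mathematics Subject Classification:** 65K10, 90C25, 49M29

**Keywords:** primal-dual algorithms, inconsistent constraints, penalty functions, convergence rates

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and put $L=\|A^*A\|$ and $f(x)=\frac12\|Ax-b\|^2$. The subject of this note is the problem

$$\min_x\ \phi(x):=g(x)+h(x)\quad\text{s.t.}\quad x\in\operatorname{argmin} f,\tag{1}$$

where

- $g\colon\mathbb R^n\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous (l.s.c.);
- $h\colon\mathbb R^n\to\mathbb R$ is convex and $\nabla h$ is $L_h$-Lipschitz.

For the constraint $Ax=b$, the primal-dual algorithm (PDA) of Chambolle and Pock [1], with the gradient step of Condat [3] and Vũ [13], reads

$$\begin{aligned}y^{k+1}&=y^k+\sigma\big(A(2x^k-x^{k-1})-b\big),\\ x^{k+1}&=\operatorname{prox}_{\tau g}\big(x^k-\tau(\nabla h(x^k)+A^*y^{k+1})\big).\end{aligned}\tag{2}$$

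We always take $x^{-1}=x^0$ and $y^0=0$. The classical analysis of (2) needs a saddle point, and there is none when $Ax=b$ is inconsistent or a multiplier is missing. Malitsky [8, Theorem 4] covered these cases by rewriting (2) as a variant of Tseng's method [12]. The revised version [9] presents this theorem, for $h\equiv0$, as its main result. A block-coordinate extension is given in [7].

The proofs in [7, 8, 9] follow one plan. An energy estimate for the penalized objective is assembled from several identities for $f$. Convergence of the iterates then requires a lower bound on this energy and an Opial-type argument. Boundedness without a multiplier requires a theorem on level sets and an induction over two classes of indices.

**Contribution.** We reprove [8, Theorem 4] in full, under its original hypotheses, as Theorem 1 below. The idea is to work with the accumulated residual $u^k$. It is updated like the multiplier of an augmented Lagrangian method, whether or not (1) has a multiplier. Its squared norm is, up to scaling, *exactly the penalty term* at the averaged iterate. Thus a single sum of two squares serves as the energy in every part of the theorem. This removes the identities for $f$, the energy lower bound and the Opial-type argument. Projecting the averages onto a ball replaces the level sets and the induction.

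The proof also supplies two steps that are missing in [8]; see Remark 1. We then treat the other two results that [8] singles out as main. Theorem 2 is [8, Theorem 5], with one index corrected as explained in Section 3.4. Theorem 3 is [8, Theorem 2], with an implicit assumption on the starting point made explicit. The bilevel method of [8] is not considered.

The individual tools have precedents. For a consistent system, inequality (9) below is a regrouped form of the standard estimate for the linearized augmented Lagrangian method. See Xu [14, Theorem 2.5], where a saddle point is assumed and the same classical limit point argument is used. A reduction of the inconsistent case to a consistent one appears in [10, Section 7]. Monotonicity of successive differences is used in [6], and its combination with summability to obtain little-$o$ rates in [4]. Lemma 2 is a convex form of the classical convergence theorem for penalty methods [5]. The weights in Section 3.4 are those of [2]. What we add is the way these tools are combined, and the averaging observation of Section 4.

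**Paper outline.** Section 2 fixes notation and proves the two lemmas. Section 3 contains the main theorem, its proof and the strongly convex case. Section 4 is about regularized least squares.

## 2 Preliminaries

Write $S$ for the solution set of (1), $\phi_*$ for its optimal value and $f_*=\min f$. We assume that $S\ne\emptyset$ and that $\phi_*$ is finite. Let $\hat b$ be the projection of $b$ onto the range of $A$, and put $r(x)=Ax-\hat b$. Since $A^*(b-\hat b)=0$,

$$f(x)-f_*=\tfrac12\|r(x)\|^2,\qquad \nabla f(x)=A^*r(x),\qquad r(x)=A(x-x^*)\quad\forall x^*\in\operatorname{argmin}f.\tag{3}$$

We quote only two textbook inequalities [11, Theorem 2.1.5], the descent lemma and cocoercivity:

$$h(w)\le h(x)+\langle\nabla h(x),w-x\rangle+\tfrac{L_h}2\|w-x\|^2,$$

$$\|\nabla h(w)-\nabla h(x)\|^2\le L_h\langle\nabla h(w)-\nabla h(x),w-x\rangle.$$

For $\tau,\sigma>0$ define

$$E(e,v)=\frac{\|e\|^2}{2\tau}+\frac{\|v\|^2}{2\sigma},\qquad N(e)=\frac{\|e\|^2}{2\tau}-\frac\sigma2\|Ae\|^2.$$

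**Lemma 1.** *Let $e,e'\in\mathbb R^n$ and $v\in\mathbb R^m$. If $v'=v+\sigma Ae'$ and $p=\frac1\tau(e-e')-A^*(v+\sigma Ae)$, then*

$$E(e',v')+\langle p,e'\rangle+N(e'-e)+\tfrac\sigma2\|Ae\|^2=E(e,v).$$

*Proof.* Add the three expansions

$$\begin{aligned}\tfrac1\tau\langle e-e',e'\rangle&=\tfrac1{2\tau}\big(\|e\|^2-\|e'\|^2-\|e'-e\|^2\big),\\ -\langle v,Ae'\rangle&=\tfrac1{2\sigma}\big(\|v\|^2-\|v'\|^2\big)+\tfrac\sigma2\|Ae'\|^2,\\ -\sigma\langle Ae,Ae'\rangle&=\tfrac\sigma2\big(\|A(e'-e)\|^2-\|Ae\|^2-\|Ae'\|^2\big).\qquad\square\end{aligned}$$

**Lemma 2.** *Let $S$ be bounded, $0<\rho_k\to\infty$ and $0\le\varepsilon_k\to0$. Suppose that*

$$\phi(s^k)+\rho_k(f(s^k)-f_*)\le\phi_*+\varepsilon_k.\tag{4}$$

*Then $(s^k)$ is bounded, its limit points lie in $S$, $\phi(s^k)\to\phi_*$ and $\rho_k(f(s^k)-f_*)\to0$.*

*Proof.* Take a closed ball centered at some $x^*\in S$ that contains $S$ in its interior. Let $t^k$ be the projection of $s^k$ onto this ball. Since $t^k\in[x^*,s^k]$, convexity shows that (4) holds for $t^k$ too. By lower semicontinuity, each limit point $t$ of $(t^k)$ satisfies $\phi(t)+\rho(f(t)-f_*)\le\phi_*$ for every $\rho>0$, so $t\in S$. Hence for large $k$ the point $t^k$ is interior to the ball, which means that $t^k=s^k$.

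This proves the first two claims, and they imply $\liminf\phi(s^k)\ge\phi_*$. The last two follow from $0\le\rho_k(f(s^k)-f_*)\le\phi_*-\phi(s^k)+\varepsilon_k$. $\square$

## 3 Minimization over least squares solutions

### 3.1 Problem description

The constraint in (1) is equivalent to $A^*Ax=A^*b$. As in [8], a Lagrange multiplier is a vector $w$ with $\phi(x)+\langle w,A^*Ax-A^*b\rangle\ge\phi_*$ for all $x$. By (3), the vector $y=Aw$ then satisfies

$$\phi(x)-\phi_*+\langle y,r(x)\rangle\ge0\qquad\forall x\in\mathbb R^n.\tag{5}$$

This is the only property we use, so we call any $y$ satisfying (5) a *multiplier*. Progress is measured by the penalty function

$$F_k(x)=\phi(x)+\sigma k(f(x)-f_*).$$

### 3.2 Primal-dual approach

Put $s^0=x^0$, $s^k=\frac1k(x^1+\dots+x^k)$ and $z^k=\frac{x^k+ks^k}{k+1}$. Summing the first line of (2) gives $y^{k+1}=\sigma(k+1)(Az^k-b)$. Therefore

$$x^{k+1}=\operatorname{prox}_{\tau g}\big(x^k-\tau(\nabla h(x^k)+\sigma(k+1)\nabla f(z^k))\big),$$

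which is the Tseng-type scheme [8, (36)]. Now let $r^k=r(x^k)$, $u^0=0$ and $u^{k+1}=u^k+\sigma r^{k+1}$. As $r$ is affine,

$$u^k=\sigma k\,r(s^k),\qquad u^k+\sigma r^k=\sigma(k+1)\,r(z^k).\tag{6}$$

By (3) and (6), the proximal step says that

$$p^k:=\tfrac1\tau(x^k-x^{k+1})-A^*(u^k+\sigma r^k)\ \in\ \nabla h(x^k)+\partial g(x^{k+1}).\tag{7}$$

### 3.3 Proof of convergence

**Theorem 1** ([8, Theorem 4]). *Let $S\neq\emptyset$ and $\tau(\sigma L+L_h)<1$.*

*(i) For every $x^*\in S$ and $k\ge1$,*

$$\inf F_k-\phi_*\le F_k(s^k)-\phi_*\le\frac{\|x^0-x^*\|^2}{2\tau k}.$$

*(ii) If a multiplier exists, then $(x^k)$, $(s^k)$ and $(z^k)$ converge to one point of $S$, and*

$$f(x^k)-f_*=o(1/k),\qquad f(s^k)-f_*=O(1/k^2),\qquad f(z^k)-f_*=O(1/k^2).$$

*Moreover, $|F_k(s^k)-\phi_*|$ and $|\phi(s^k)-\phi_*|$ are $O(1/k)$.*

*(iii) If $S$ is bounded, then $(s^k)$ is bounded, its limit points lie in $S$, $\phi(s^k)\to\phi_*$ and $f(s^k)-f_*=o(1/k)$.*

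*Proof.* By (7), convexity of $g$ and $h$, and the descent lemma,

$$\phi(x^{k+1})-\phi(x)\le\langle p^k,x^{k+1}-x\rangle+\tfrac{L_h}2\|x^{k+1}-x^k\|^2\qquad\forall x.\tag{8}$$

The step size condition gives $N\ge(\frac{L_h}2+\beta)\|\cdot\|^2$ for some $\beta>0$. Fix $x^*\in S$ and any $y\in\mathbb R^m$, and write

$$E_k=E(x^k-x^*,u^k-y),\qquad G(x)=\phi(x)-\phi_*+\langle y,r(x)\rangle.$$

Apply Lemma 1 with $e=x^k-x^*$, $e'=x^{k+1}-x^*$ and $v=u^k-y$. Then $v'=u^{k+1}-y$ and $p=p^k+A^*y$, so (8) with $x=x^*$ yields

$$E_{k+1}+G(x^{k+1})+\beta\|x^{k+1}-x^k\|^2+\tfrac\sigma2\|r^k\|^2\le E_k.\tag{9}$$

(i) Take $y=0$. By (3) and (6), $E_k\ge\frac1{2\sigma}\|u^k\|^2=\sigma k^2(f(s^k)-f_*)$. Jensen's inequality and the sum of (9) give

$$k(F_k(s^k)-\phi_*)\le\sum_{i=1}^kG(x^i)+E_k\le E_0=\frac{\|x^0-x^*\|^2}{2\tau}.$$

(iii) This follows from (i) and Lemma 2 with $\rho_k=\sigma k$.

(ii) Take $y$ to be a multiplier, so that $G\ge0$. By (9), $(E_k)$ is nonincreasing, $(x^k,u^k)$ is bounded, and the numbers

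$$d_k:=E(x^k-x^{k-1},\sigma r^k)=\tfrac1{2\tau}\|x^k-x^{k-1}\|^2+\sigma(f(x^k)-f_*)$$

are summable. The two $O(1/k^2)$ rates can now be read off from (3) and (6). From $G(s^k)\ge0$ we get

$$-\frac{\langle y,u^k\rangle}{\sigma k}\le\phi(s^k)-\phi_*\le F_k(s^k)-\phi_*,$$

which together with (i) proves the two $O(1/k)$ rates.

Let $(\tilde x,\tilde u)$ be a limit point of $(x^k,u^k)$. Since $d_k\to0$, we have $r(\tilde x)=0$, and along the subsequence $x^{k+1}\to\tilde x$ and $p^k\to-A^*\tilde u$. In the limit, (8) becomes $\phi(\tilde x)\le\phi(x)+\langle\tilde u,r(x)\rangle$ for all $x$. Thus $\tilde x\in S$ and $\tilde u$ is a multiplier. For the choice $(x^*,y)=(\tilde x,\tilde u)$, the sequence $(E_k)$ is nonincreasing and has a subsequence tending to $0$. Hence $x^k\to\tilde x$, and the averages $s^k$, $z^k$ have the same limit.

It remains to prove the $o(1/k)$ rate. For $k\ge1$ apply Lemma 1 with $e=x^k-x^{k-1}$, $e'=x^{k+1}-x^k$ and $v=\sigma r^k$. Then $v'=\sigma r^{k+1}$ and $p=p^k-p^{k-1}$. Put $q=\nabla h(x^k)-\nabla h(x^{k-1})$. Monotonicity of $\partial g$ and cocoercivity give

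$$\langle p,e'\rangle\ge\langle q,e'\rangle\ge\frac{\|q\|^2}{L_h}-\|q\|\,\|e'-e\|\ge-\frac{L_h}4\|e'-e\|^2\ge-N(e'-e).$$

(If $L_h=0$, then $q=0$ and the bound is immediate.) So Lemma 1 gives $d_{k+1}\le d_k$, and therefore

$$\sigma k(f(x^k)-f_*)\le kd_k\le2\sum_{i\ge k/2}d_i\to0.\qquad\square$$

**Remark 1.**

(a) In [8], the rate $f(x^k)-f_*=o(1/k)$ is inferred from summability alone, which does not suffice. The monotonicity of $(d_k)$ completes that step.

(b) The proof of (iii) in [8] assumes that $(f(s^k))$ is bounded without justifying it. The corresponding statements in [7, 9] add the hypothesis that $g$ is bounded below. Lemma 2 shows that this hypothesis is unnecessary in Theorem 1.

(c) Theorem 3 of [8] is the special case $h\equiv0$, $f_*=0$.

### 3.4 $g$ is strongly convex

Let $h\equiv0$ and let $g$ be $1$-strongly convex, so that $S=\{x^*\}$. Given $\tau_0,\lambda>0$, put

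$$\tau_{k+1}=\frac{\tau_k}{\sqrt{1+\tau_k}},\qquad\sigma_k=\frac\lambda{\tau_k},\qquad\Sigma_k=\sigma_0+\dots+\sigma_k,\qquad\Sigma_{-1}=0.$$

The accelerated PDA takes the form [8, (46)], with $s^0=x^0$:

$$\begin{aligned}z^k&=(\sigma_kx^k+\Sigma_{k-1}s^k)/\Sigma_k,\\ x^{k+1}&=\operatorname{prox}_{\tau_kg}\big(x^k-\tau_k\Sigma_k\nabla f(z^k)\big),\\ s^{k+1}&=(\sigma_kx^{k+1}+\Sigma_{k-1}s^k)/\Sigma_k.\end{aligned}\tag{10}$$

In this subsection $F_k=g+\Sigma_{k-1}(f-f_*)$. The definition printed in [8] has the weight $\Sigma_k$, but the proof there works with $\Sigma_{k-1}$; see its equations (48) and (51). We prove (i) below for the weight $\Sigma_{k-1}$ only. In (ii) both weights are covered, since the two values at $s^k$ differ by $O(1/k^3)$.

**Theorem 2** (cf. [8, Theorem 5]). *Let $h\equiv0$, let $g$ be $1$-strongly convex, and assume $S=\{x^*\}$ and $\lambda L\le1$. The iterates of (10) have the following properties.*

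*(i) $s^k\to x^*$, $f(s^k)-f_*=o(1/k^2)$, and $F_k(s^k)-\phi_*\le C/k^2$ for some constant $C$.*

*(ii) If a multiplier exists, then $\|x^k-x^*\|=O(1/k)$, $f(x^k)-f_*=o(1/k^3)$ and $|F_k(s^k)-\phi_*|=O(1/k^2)$. Both $f(s^k)-f_*$ and $f(z^k)-f_*$ are $O(1/k^4)$.*

*Proof.* The steps satisfy $\sigma_{k+1}^2=\sigma_k^2+\lambda\sigma_k$. Hence $\sigma_k\uparrow\infty$ and $\sigma_{k+1}-\sigma_k\to\lambda/2$, so $\sigma_k\sim\lambda k/2$ and $\Sigma_k\sim\lambda k^2/4$.

Put $u^0=0$ and $u^{k+1}=u^k+\sigma_kr^{k+1}$. In place of (6) we have

$$u^k=\Sigma_{k-1}r(s^k),\qquad u^k+\sigma_kr^k=\Sigma_kr(z^k),\tag{11}$$

and (7) holds with the steps $\tau_k,\sigma_k$. Let $N_k\ge0$ be the form $N$ for these steps. Strong convexity adds $\frac12\|x^{k+1}-x\|^2$ to the left side of (8). Repeating the derivation of (9) and multiplying by $\sigma_k$, we obtain

$$V_{k+1}+\sigma_kG(x^{k+1})+\sigma_kN_k(x^{k+1}-x^k)+\tfrac{\sigma_k^2}2\|r^k\|^2\le V_k,\tag{12}$$

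where $V_k=\frac{\sigma_k^2}{2\lambda}\|x^k-x^*\|^2+\frac12\|u^k-y\|^2$.

(i) For $y=0$, the sum of (12), Jensen's inequality and (11) give $\Sigma_{k-1}(F_k(s^k)-\phi_*)\le V_0$. Now apply Lemma 2.

(ii) For a multiplier $y$, (12) shows that $\sigma_k(x^k-x^*)$ and $u^k$ are bounded. Hence so is $\sigma_kr^k$. All the big-$O$ rates follow from (11), part (i) and $F_k(s^k)-\phi_*\ge-\langle y,u^k\rangle/\Sigma_{k-1}$.

For the last rate put $d_k=\|x^k-x^{k-1}\|^2+\lambda\|r^k\|^2$. Then

$$\sigma_k^2d_{k+1}=2\lambda\sigma_kN_k(x^{k+1}-x^k)+\lambda\sigma_k^2\big(\|r^{k+1}-r^k\|^2+\|r^{k+1}\|^2\big).$$

The right side is summable by (12) and $\sigma_k\le\sigma_{k+1}$, so $\sum k^2d_k<\infty$.

Apply Lemma 1 with the steps $\tau_k,\sigma_k$ and

$$e=\tfrac{\tau_k}{\tau_{k-1}}(x^k-x^{k-1}),\qquad e'=x^{k+1}-x^k,\qquad v=\sigma_kr^k.$$

Then $v'=\sigma_kr^{k+1}$ and $p=p^k-p^{k-1}$, so $\langle p,e'\rangle\ge0$ by monotonicity of $\partial g$. Multiplying by $2\tau_k$ gives $d_{k+1}\le\|e\|^2+\lambda\|r^k\|^2\le d_k$. Therefore $k^3d_k\le8\sum_{i\ge k/2}i^2d_i\to0$. $\square$

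## 4 Regularized least squares

### 4.1 Problem description

We turn to the unconstrained minimization of $F=f+g$, with optimal value $F_*$. Let $\sigma_{k+1}=\sigma_k/\sqrt{1+\sigma_k}$ and $\tau_k=\lambda/\sigma_k$. In [8, (21)] the accelerated PDA for this problem is written as follows, with $s^0=x^0$:

$$\begin{aligned}z^k&=\sigma_kx^k+(1-\sigma_k)s^k,\\ x^{k+1}&=\operatorname{prox}_{\tau_kg}\big(x^k-\tau_k\nabla f(z^k)\big),\\ s^{k+1}&=\frac{\sigma_kx^{k+1}+(1-\sigma_k^2)s^k}{1+\sigma_k-\sigma_k^2}.\end{aligned}\tag{13}$$

The last line differs from Tseng's update $t^k=\sigma_kx^{k+1}+(1-\sigma_k)s^k$, and the analysis in [8] compensates for this by using that $f$ is quadratic. However,

$$(1+\sigma_k-\sigma_k^2)\,s^{k+1}=t^k+(\sigma_k-\sigma_k^2)\,s^k.\tag{14}$$

So $s^{k+1}$ is a convex combination of $t^k$ and $s^k$, and Tseng's estimate applies after all.

### 4.2 Proof of convergence

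**Theorem 3** (cf. [8, Theorem 2]). *Let $f$ be any convex function with $L$-Lipschitz gradient, and let $F=f+g$ have a minimizer. Assume $\lambda L\le1$ and $0<\sigma_0\le1$. If $\sigma_0<1$, assume also that $F(x^0)<\infty$. Then the three sequences in (13) are bounded, the limit points of $(s^k)$ and $(z^k)$ minimize $F$, and $F(s^k)-F_*=O(1/k^2)$.*

The condition on $x^0$ is implicit in [8] and cannot be dropped. If $\sigma_0<1$ and $g$ is the indicator of a point other than $x^0$, then $F(s^k)=+\infty$ for all $k$.

*Proof.* Let $x^*$ minimize $F$. Write $\Delta=F-F_*$ and $a_k=\frac1{2\lambda}\|x^k-x^*\|^2$, and use the convention $0\cdot\infty=0$. We first reproduce Tseng's estimate [12].

The function $\ell(x)=f(z^k)+\langle\nabla f(z^k),x-z^k\rangle+g(x)$ is a convex minorant of $F$. The point $x^{k+1}$ minimizes the $\frac1{\tau_k}$-strongly convex function $\ell+\frac1{2\tau_k}\|\cdot-x^k\|^2$. Since $t^k-z^k=\sigma_k(x^{k+1}-x^k)$ and $L\sigma_k\le1/\tau_k$, the descent lemma gives

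$$\begin{aligned}F(t^k)&\le(1-\sigma_k)\ell(s^k)+\sigma_k\Big(\ell(x^{k+1})+\tfrac1{2\tau_k}\|x^{k+1}-x^k\|^2\Big)\\ &\le(1-\sigma_k)F(s^k)+\sigma_kF_*+\sigma_k^2(a_k-a_{k+1}).\end{aligned}$$

By (14) and convexity of $F$,

$$(1+\sigma_k-\sigma_k^2)\Delta(s^{k+1})\le(1-\sigma_k^2)\Delta(s^k)+\sigma_k^2(a_k-a_{k+1}).$$

Divide by $\sigma_k^2$ and use $\sigma_{k+1}^{-2}=\sigma_k^{-2}+\sigma_k^{-1}$. This shows that $(\sigma_k^{-2}-1)\Delta(s^k)+a_k$ is nonincreasing, and it is finite at $k=0$. As $\sigma_k\le1$, the same recursion gives $\sigma_{k+1}^{-1}\ge\sigma_k^{-1}+\frac13$. Hence $\sigma_k^{-2}-1\ge k^2/9$, which proves the rate.

The sequence $(x^k)$ is bounded because $(a_k)$ is, and $s^k$, $z^k$ are convex combinations of its terms. Finally, $z^k-s^k=\sigma_k(x^k-s^k)\to0$ and $F$ is l.s.c., which proves the claim on limit points. $\square$

## 5 Conclusion and further research

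For linear constraints, the dual part of the usual energy is the penalty term at the averaged iterate. With this observation, the analysis of PDA without consistency or multipliers reduces to Lemmas 1 and 2. The argument leaves two questions untouched.

1. When $S$ is bounded but no multiplier exists, Theorem 1 describes the averages $s^k$. It does not say whether the iterates $x^k$ themselves approach $S$.
2. Our proof of the $o(1/k)$ rate compares two consecutive applications of the same map. A different argument would be needed for the randomized method of [7].
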